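\documentclass{llncs}

\usepackage{amsmath,amsfonts,amssymb,fullpage}

\newcommand{\R}{{\cal R}}
\newcommand{\V}{{\cal V}}
\newcommand{\E}{{\cal E}}
\newenvironment{proofof}[1]
  {\par\medskip\noindent{\it (Proof of #1)}\par\nopagebreak\noindent\ignorespaces}
  {\hfill$\Box$\par\medskip}

\begin{document}

\title{A Short Proof of the Tight {\it Pk}-anonymity Bound\\
for the Post Randomisation Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
When microdata are randomized and released, one wants to know how confidently
an adversary can link a person to a record.
$Pk$-anonymity requires this confidence to be at most $1/k$, whatever the
adversary believes beforehand and whichever table is released.
Ikarashi, Kikuchi, Chida and Takahashi determined exactly which values of $k$
the post randomisation method (PRAM) achieves.
Their proof optimizes a ratio of sums over permutations with the help of two
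auxiliary lemmas.
We give a shorter proof that needs neither these sums nor the lemmas.
First, a symmetry of the shuffle writes the adversary's confidence as one term
divided by a sum of $n$ terms, where $n$ is the number of records.
Second, for PRAM, we compare these terms by inspecting two factors of a product.
This gives the bound and its tightness for every transition probability matrix,
including those with zero entries.
The same formula yields their other theorem, that $Pk$-anonymity and
$k$-anonymity agree for deterministic mechanisms.
\end{abstract}

\section{Introduction}

A basic requirement in microdata release is that records should be hard to
trace back to people.
The best-known form of this requirement is $k$-anonymity \cite{SS98,Sw02},
under which each value in the released table occurs at least $k$ times.
Counting occurrences does not capture the protection given by randomization.
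In the post randomisation method (PRAM) \cite{KWG97}, each private value $u$ is
independently turned into $u'$ with probability $A_{u,u'}$, and a released
value may be unique while saying very little about its owner.

Ikarashi, Kikuchi, Chida and Takahashi \cite{IKCT15} therefore introduced
$Pk$-anonymity, which bounds by $1/k$ the posterior probability that a given
record belongs to a given person.
Their main theorem \cite[Theorem~3]{IKCT15} says that PRAM on $n$ records,
followed by a uniform shuffle, has this property exactly when
\[
k \le 1+(n-1)\min_{u,v,u',v'}\frac{A_{u,v'}A_{v,u'}}{A_{u,u'}A_{v,v'}}.
\]
The fraction involves only two people and two released values.
Can the proof also deal with two records at a time?

\subsection{Motivations}

The theorem is the basis on which PRAM's parameters are chosen in
\cite{IKCT15}, so a proof that is easy to check is useful.
The original proof is the only proof of the exact statement known to us.
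It proceeds in four stages.
\begin{enumerate}
\item The worst background knowledge is found by maximizing a ratio of linear
forms, using compactness and partial derivatives \cite[Lemma~3]{IKCT15}.
\item The posterior is expanded as a ratio of sums over permutations, and its
reciprocal is rewritten in five steps.
\item The result is minimized over private and released tables, using a lemma
on simultaneous minimization of ratios \cite[Lemma~4]{IKCT15}.
\item The case $n=1$ is checked separately.
\end{enumerate}
The second stage also divides by entries of $A$, so as written it needs those
entries to be positive.
Our aim is to replace these stages with a direct comparison.

\subsection{Contributions}

The theorems below are due to Ikarashi et al.; we contribute the proofs.
No result of \cite{IKCT15}, or of any other paper, is used in them.

\paragraph{A Formula for the Adversary's Estimate.}
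For any privacy mechanism, we express the posterior through the probabilities
of $n$ tables: the released one, and those obtained from it by exchanging the
target record with another record (Lemma~\ref{lm:ex}).
This gives the equivalence with $k$-anonymity \cite[Theorem~2]{IKCT15} without
counting permutations.

\paragraph{A Short Proof of the Main Theorem.}
For PRAM, an exchange alters two factors of a product.
This observation and Lemma~\ref{lm:ex} prove both directions of the main
theorem (Theorem~\ref{th:pram}).
The argument treats all background knowledge at once, never expands a sum over
permutations, and has no separate case for $n=1$ or for matrices with zeros.

\subsection{Related Work}

\subsubsection{On the Original Proof.}
The closest work is \cite{IKCT15}, from which we take the definitions and the
extremal pair of tables.
A transposition already occurs there, as a change of summation index in the
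second stage above.
We apply it at the outset, to the random shuffle itself, and the other steps
then become unnecessary.

\subsubsection{On Exchange Arguments.}
Comparing two probabilities through a local exchange is the standard switching
technique of combinatorics; see, e.g., McKay \cite{Mc81}.
Meehan et al.\ \cite[Theorem~4.2]{MCCJ22} used it against re-identification.
For one target among $n\ge3$ uniformly shuffled reports that satisfy local
$\varepsilon$-differential privacy (DP), their result says that the adversary
is at least $(n-1)e^{-2\varepsilon}$ times as likely to fail as to succeed.
Our upper bound rests on the same idea.
Their statement concerns the overall success probability rather than the
posterior for each table, and its constant is not in general the one in the
main theorem (Section~\ref{sec:dp}).

\subsubsection{On Re-identification in the Shuffle Model.}
Su, Cheng and Wang bounded the success probability by $e^{\varepsilon}/n$
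\cite{SCW25a}, and the mutual information between the target's position and
the output by $2\varepsilon$ \cite{SCW25b}.
When all other people's reports are independent and identically distributed,
they write the posterior as a normalized likelihood ratio with $n$ terms
\cite[Theorem~1]{SCW25b}, following earlier work on honeywords.
Lemma~\ref{lm:ex} is a version of that formula for arbitrary mechanisms and
background knowledge, and our tightness computation is an instance of their
special case.

\subsection{Organization of Paper}

Section~\ref{sec:pre} fixes the model.
Section~\ref{sec:pk} recalls $Pk$-anonymity, proves the formula, and deduces
the equivalence with $k$-anonymity.
Section~\ref{sec:pram} proves the main theorem and its corollaries, and
Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

We keep the symbols of \cite{IKCT15}.
The following four sets are finite and non-empty.
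\begin{itemize}
\item $\R$, $\R'$: the people and the released records, with $|\R|=|\R'|=n$
\item $\V$, $\V'$: the possible private values and released values
\end{itemize}
A {\em private table} is a map $\tau:\R\to\V$, and a {\em released table} is a
map $\tau':\R'\to\V'$.

\subsection{{\it k}-anonymity}

\begin{definition}($k$-anonymity)\\
Let $k$ be a positive integer.
A released table $\tau'$ is $k$-anonymous if each $r'\in\R'$ has at least $k$
records $s'\in\R'$, itself included, with $\tau'(s')=\tau'(r')$.
\end{definition}

\subsection{Privacy Mechanisms}

A {\em privacy mechanism} $\Delta$ is a random map that sends each private
table to a map $\R\to\V'$.
It is {\em deterministic} if it is a single fixed map.
Let $T$ be a random private table and $\Pi:\R\to\R'$ a uniformly random
bijection, with $T$, $\Delta$ and $\Pi$ mutually independent.
The released table is
\[
T'=\Delta(T)\circ\Pi^{-1}.
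\]
The distribution $f_T$ of $T$ is arbitrary and models the adversary's
background knowledge.
We call $\tau'$ {\em attainable} if $\Pr[\Delta(\tau)=\tau'\circ\Pi]>0$ for
some private table $\tau$.

\subsection{PRAM}

A {\em transition probability matrix} $A=(A_{u,u'})_{u\in\V,\,u'\in\V'}$ has
non-negative entries and rows that sum to $1$.
We call $\Delta$ a {\em PRAM mechanism} with matrix $A$ if, for each $\tau$,
the values $(\Delta(\tau))(s)$, $s\in\R$, are independent and
$\Pr[(\Delta(\tau))(s)=u']=A_{\tau(s),u'}$.
Since $\Delta$ is independent of $(T,\Pi)$, this gives
\begin{equation}\label{eq:prod}
\Pr[T'=\tau'\mid T=\tau,\ \Pi=\pi]
 =\prod_{t'\in\R'}A_{\tau(\pi^{-1}(t')),\,\tau'(t')}
\end{equation}
for every $\tau'$, every bijection $\pi$, and every $\tau$ with $f_T(\tau)>0$.

\section{{\it Pk}-anonymity}\label{sec:pk}

\subsection{Definition of {\it Pk}-anonymity}

After seeing $\tau'$, the adversary assigns to the link between a person $r$
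and a record $r'$ the {\em estimate}
\[
\E(f_T,\tau',r,r')=\Pr[\Pi(r)=r'\mid T'=\tau'].
\]
It is defined when $\Pr[T'=\tau']>0$, which forces $\tau'$ to be attainable.

\begin{definition}($Pk$-anonymity and $Pk$-anonymization \cite{IKCT15})\\
Let $k\ge1$ be real.
For an attainable $\tau'$, the pair $(\Delta,\tau')$ is $Pk$-anonymous if
$\E(f_T,\tau',r,r')\le1/k$ for all $r\in\R$, all $r'\in\R'$, and all $f_T$
with $\Pr[T'=\tau']>0$.
The mechanism $\Delta$ is a $Pk$-anonymization if $(\Delta,\tau')$ is
$Pk$-anonymous for every attainable $\tau'$.
\end{definition}

\subsection{Exchange Formula}

The hypothesis that $r$ owns $s'$ instead of $r'$ can be tested by leaving $r$
at $r'$ and exchanging the two released values.
The following lemma makes this precise.

\begin{lemma}\label{lm:ex}
Fix a privacy mechanism $\Delta$ and any $f_T$, $\tau'$, $r$ and $r'$.
For $s'\in\R'$, let $\sigma_{s'}$ be the transposition of $r'$ and $s'$ (the
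identity if $s'=r'$), and put
\[
q_{s'}=\Pr[T'=\tau'\circ\sigma_{s'}\mid\Pi(r)=r'].
\]
If $\Pr[T'=\tau']>0$, then
\begin{equation}\label{eq:ex}
\E(f_T,\tau',r,r')=\frac{q_{r'}}{\sum_{s'\in\R'}q_{s'}}.
\end{equation}
\end{lemma}

\begin{proofof}{Lemma~\ref{lm:ex}}
The bijection $\sigma_{s'}\circ\Pi$ is, like $\Pi$, uniform and independent of
$(T,\Delta)$.
Using it in place of $\Pi$ turns $T'$ into $T'\circ\sigma_{s'}$.
Hence $(\Pi,T')$ and $(\sigma_{s'}\circ\Pi,\ T'\circ\sigma_{s'})$ have the same
distribution, and
\[
\Pr[\Pi(r)=s',\ T'=\tau']
 =\Pr[\Pi(r)=r',\ T'=\tau'\circ\sigma_{s'}]
 =q_{s'}/n.
\]
The sum over $s'$ is $\Pr[T'=\tau']$.
Dividing the term $s'=r'$ by this sum gives (\ref{eq:ex}).
\end{proofof}

\subsection{Relation to {\it k}-anonymity}

As a first use of the formula, we recover \cite[Theorem~2]{IKCT15}.
This subsection is not needed for the main theorem.

\begin{theorem}\label{th:eq}
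Let $k$ be a positive integer, $\Delta$ a privacy mechanism, and $\tau'$ an
attainable table.
If $\tau'$ is $k$-anonymous, then $(\Delta,\tau')$ is $Pk$-anonymous.
If $\Delta$ is deterministic, the converse also holds.
\end{theorem}

\begin{proofof}{Theorem~\ref{th:eq}}
Fix $r'$, and let $m$ be the number of records $s'$ with
$\tau'(s')=\tau'(r')$.
Each of them satisfies $\tau'\circ\sigma_{s'}=\tau'$, so $q_{s'}=q_{r'}$.
By (\ref{eq:ex}), every estimate for $r'$ is at most $1/m$.
This proves the first claim.

Now let $\Delta$ be deterministic.
Choose $\tau$ and a bijection $\pi$ with $\Delta(\tau)=\tau'\circ\pi$.
Take $f_T(\tau)=1$ and $r=\pi^{-1}(r')$, so that
$\Pr[T'=\tau']\ge\Pr[\Pi=\pi]>0$.
The event $\Pi(r)=r'$ forces $T'(r')=(\Delta(\tau))(r)=\tau'(r')$.
Thus $q_{s'}=0$ whenever $\tau'(s')\ne\tau'(r')$, and (\ref{eq:ex}) equals
$1/m$.
Therefore $Pk$-anonymity implies $m\ge k$.
\end{proofof}

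\section{Applying the Exchange Formula to PRAM}\label{sec:pram}

For a transition probability matrix $A$, put
\[
\theta=\theta(A)
 =\min\left\{\frac{A_{u,v'}A_{v,u'}}{A_{u,u'}A_{v,v'}}\ :\
   u,v\in\V,\ \ u',v'\in\V',\ \ A_{u,u'}A_{v,v'}>0\right\}.
\]
This is the minimum in \cite{IKCT15}, taken over the fractions that are
defined.
It satisfies
\begin{equation}\label{eq:theta}
A_{u,v'}A_{v,u'}\ \ge\ \theta\,A_{u,u'}A_{v,v'}
\qquad\text{for all }u,v\in\V\text{ and }u',v'\in\V',
\end{equation}
since the right-hand side vanishes for the quadruples left out of the minimum.

\begin{theorem}\label{th:pram}
($Pk$-anonymity of PRAM \cite[Theorem~3]{IKCT15})\\
Let $k\ge1$ be real, and let $\Delta$ be a PRAM mechanism on $n$ records with
matrix $A$.
Then $\Delta$ is a $Pk$-anonymization if and only if
\[
k\le1+(n-1)\,\theta(A).
\]
\end{theorem}

\begin{proofof}{Theorem~\ref{th:pram}}
We show that the largest possible estimate is $1/(1+(n-1)\theta)$.
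By (\ref{eq:ex}), it suffices to prove that
\begin{equation}\label{eq:goal}
q_{s'}\ge\theta\,q_{r'}\qquad\text{for all }s'\ne r'
\end{equation}
always holds, and that equality holds throughout in some instance with
$q_{r'}>0$.

\smallskip\noindent{\it The inequality.}
Replacing $\tau'$ by $\tau'\circ\sigma_{s'}$ in (\ref{eq:prod}) affects only
the factors $t'=r'$ and $t'=s'$.
Their product changes from $A_{u,u'}A_{v,v'}$ to $A_{u,v'}A_{v,u'}$, where
$u=\tau(\pi^{-1}(r'))$, $v=\tau(\pi^{-1}(s'))$, $u'=\tau'(r')$ and
$v'=\tau'(s')$.
By (\ref{eq:theta}),
\[
\Pr[T'=\tau'\circ\sigma_{s'}\mid T=\tau,\ \Pi=\pi]
\ \ge\ \theta\,\Pr[T'=\tau'\mid T=\tau,\ \Pi=\pi].
\]
Averaging over $(T,\Pi)$ conditioned on $\Pi(r)=r'$ gives (\ref{eq:goal}).

\smallskip\noindent{\it Equality.}
Let $(u,v,u',v')$ attain the minimum that defines $\theta$.
Let $T$ be the fixed table with $u$ at $r$ and $v$ elsewhere, and let $\tau'$
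have $u'$ at $r'$ and $v'$ elsewhere.
Given $\Pi(r)=r'$, record $r'$ comes from the value $u$ and every other record
comes from $v$.
So (\ref{eq:prod}) gives $q_{r'}=A_{u,u'}(A_{v,v'})^{n-1}>0$ and, for every
$s'\ne r'$,
\[
q_{s'}=A_{u,v'}A_{v,u'}(A_{v,v'})^{n-2}=\theta\,q_{r'},
\]
as required.
\end{proofof}

The two corollaries that \cite{IKCT15} draws from the theorem follow by
evaluating $\theta$.
Suppose that $\V=\prod_{a}\V_a$ and $\V'=\prod_{a}\V'_a$, and that each
attribute $a$ is randomized independently with its own matrix $A_a$.
That is, $A_{u,u'}=\prod_a(A_a)_{u_a,u'_a}$.

\begin{corollary}\label{cor:multi}
This mechanism is a $Pk$-anonymization if and only if
$k\le1+(n-1)\prod_a\theta(A_a)$.
\end{corollary}

\begin{proofof}{Corollary~\ref{cor:multi}}
A fraction in the definition of $\theta(A)$ is a product of one such fraction
for each $A_a$, and it is defined exactly when all its factors are.
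The factors are non-negative and can be chosen independently.
Hence $\theta(A)=\prod_a\theta(A_a)$.
\end{proofof}

In {\em retention-replacement perturbation} \cite{AST05}, we have
$\V'_a=\V_a$, and attribute $a$ is kept with probability $\rho_a$ and otherwise
redrawn uniformly from $\V_a$.
An attribute with a single value has $\theta(A_a)=1$ and can be ignored, so we
assume $|\V_a|\ge2$.

\begin{corollary}\label{cor:rrp}
Retention-replacement perturbation is a $Pk$-anonymization if and only if
\[
k\le1+(n-1)\prod_a\left(\frac{1-\rho_a}{1+(|\V_a|-1)\rho_a}\right)^2.
\]
\end{corollary}

\begin{proofof}{Corollary~\ref{cor:rrp}}
The matrix $A_a$ has off-diagonal entries $\beta=(1-\rho_a)/|\V_a|$ and
diagonal entries $\alpha=\rho_a+\beta\ge\beta$.
Every fraction in the definition of $\theta(A_a)$ is therefore at least
$\beta^2/\alpha^2$, with equality for $u=u'\ne v=v'$.
Now apply Corollary~\ref{cor:multi}.
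\end{proofof}

\subsection{Comparison with the DP Parameter}\label{sec:dp}

For a positive matrix $A$, the local DP parameter $\varepsilon$ is given by
$e^{\varepsilon}=\max_{u,v,v'}A_{u,v'}/A_{v,v'}$.
Both $A_{u,v'}/A_{v,v'}$ and $A_{v,u'}/A_{u,u'}$ are at least
$e^{-\varepsilon}$, so $\theta\ge e^{-2\varepsilon}$.
The inequality can be strict: the matrix with rows $(1/2,1/2)$ and $(1/4,3/4)$
has $\theta=1/3$ and $e^{-2\varepsilon}=1/4$.
Thus a bound with the constant $e^{-2\varepsilon}$, as in \cite{MCCJ22}, does
not give the exact threshold of Theorem~\ref{th:pram}.

\section{Conclusions}\label{sec:con}

We have reproved the two theorems of Ikarashi et al.\ on $Pk$-anonymity from
one symmetry of the uniform shuffle.
The paper provides:
\begin{itemize}
\item a formula with $n$ terms for the adversary's estimate, valid for every
privacy mechanism,
\item a proof of the equivalence with $k$-anonymity, in which each term equals
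$q_{r'}$ or $0$ in the extremal case,
\item a proof of the exact threshold for PRAM, in which each of the other
$n-1$ terms is at least $\theta q_{r'}$, with equality in the extremal case.
\end{itemize}

\end{document}
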